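# UNBIASED PERTURBATION ANALYSIS FOR MAKE-TO-STOCK FLUID MODELS BASED ON A SHORTEST PATH IDENTITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short proof that, in the two-machine Make-To-Stock fluid model of Panayiotou and Cassandras (2004), the sample derivatives of the integrated buffer contents with respect to the hedging points exist and are unbiased. We work under their assumptions: the rates are piecewise analytic, events coincide only in three listed pairs, no two rates agree on an interval, and the expectations being differentiated are finite. One identity expresses the buffer contents through the costs of cheapest routes in a three-node graph. The derivatives are read off the cheapest route, and unbiasedness follows from concavity. No event time is differentiated, and the estimators reduce to integer counters that need no rate information.

## 1. INTRODUCTION

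This paper returns to the Make-To-Stock system studied by Panayiotou et al. (2002) and by Panayiotou and Cassandras (2004), the latter cited below as PC. Two machines in series serve a random demand, and two buffer capacities (hedging points) must be chosen to balance inventory against backlog. Infinitesimal Perturbation Analysis (IPA) estimates the required gradient by differentiating along one sample path of a Stochastic Fluid Model (SFM). The main result of PC (Theorems 1–5) gives these sample derivatives for time-varying rates and asserts that they are unbiased.

In earlier work, the derivatives are obtained by following event times. PC state seven coupled lemmas on event time derivatives, carry out four separate computations, and state unbiasedness without proof. A journal treatment, including unbiasedness, is Panayiotou and Cassandras (2006). Cassandras et al. (2010) organize the method into a general calculus for hybrid systems. A complete proof along these lines must control the order of the perturbed events, differentiate their times, and find a Lipschitz constant with finite mean.

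In this paper those steps are replaced by one telescoping identity, equation (6). It shows that the finished inventory and the total inventory are minima of affine functions of the hedging points. The assumptions force a single slope to attain each minimum at almost every time, and dominated convergence completes the proof.

The ingredients have precedents. Path formulas are standard in the min-plus theory of event graphs (Baccelli et al. (1992)). The closest work known to us is Xie (2002), who proves concavity of cumulative flows in fluid event graphs with failures, using evolution equations at failure and repair epochs.¹ Passing perturbations between machines at blocking and starvation goes back to the first work on transfer lines (see Ho et al. (1983)). Sample path convexity is used to justify IPA by Hu (1992). Chains of active constraints describe derivatives of reflection maps in Mandelbaum and Ramanan (2010). Our contribution is a direct argument for the model and assumptions of PC. It uses no result from any of these works.

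¹ Xie (2002) and Panayiotou and Cassandras (2006) are described from their abstracts. We have not compared their proofs with ours line by line.

## 2. MODEL

Machine $M2$ has unlimited supply and feeds a buffer $W$ of capacity $\theta_W$. Machine $M1$ moves fluid from $W$ to a buffer $F$ of capacity $\theta_F$, from which demand is taken at rate $\rho(t)$. The maximum rate of $Mi$ is $\mu_i(t)$ and its actual rate is $\gamma_i(t)$. The random functions $\rho,\mu_1,\mu_2$ are nonnegative and do not depend on $\theta=(\theta_F,\theta_W)$.

The contents $x(t)$ of $F$ and $y(t)$ of $W$ are absolutely continuous, and negative $x$ means backlog. They start from $x(0)=0$ and a fixed $y(0)\ge0$, and we consider $\theta_F>0$, $\theta_W>y(0)$. For almost every $t\in[0,T]$,

$$\dot x=\gamma_1-\rho,\qquad \dot y=\gamma_2-\gamma_1,\qquad x\le\theta_F,\qquad 0\le y\le\theta_W. \tag{1}$$

A machine slows down only when it is blocked or starved:

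$$0\le\gamma_i\le\mu_i,\qquad \gamma_1=\mu_1\ \text{ if } x<\theta_F \text{ and } y>0,\qquad \gamma_2=\mu_2\ \text{ if } y<\theta_W. \tag{2}$$

These are the only properties of the sample paths of PC's model that we use. The argument $\theta$ is displayed only when it varies.

An *entry event* occurs at $s\in(0,T)$ if one of the conditions $x=\theta_F$, $y=0$, $y=\theta_W$ holds at $s$ but not throughout any interval $[s-\varepsilon,s]$. In the notation of PC, these events are $\phi^x,\epsilon^y,\phi^y$, respectively. The corresponding *exit events* $\omega^x,\beta^y,\omega^y$ are defined in the same way with $[s,s+\varepsilon]$. Touching a boundary for a single instant is thus a simultaneous entry and exit.

## 3. INFINITESIMAL PERTURBATION ANALYSIS (IPA)

The sample functions to be differentiated are

$$X_T(\theta)=\int_0^T x(t)\,dt,\qquad Y_T(\theta)=\int_0^T y(t)\,dt. \tag{3}$$

We write $\nabla=(\partial/\partial\theta_F,\partial/\partial\theta_W)$, fix $\theta$, and adopt the hypotheses of PC at this $\theta$.

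**Assumptions.** With probability 1 (w.p. 1):

**A1:** The rates $\rho,\mu_1,\mu_2$ are piecewise analytic on $[0,T]$.

**A2:** The only pairs of events that may coincide are $(\epsilon^y,\omega^x)$, $(\omega^x,\omega^y)$ and $(\phi^x,\beta^y)$.

**A3:** No two of $\rho,\mu_1,\mu_2$ agree on an interval of positive length.

Except in Corollary 1, we use A1 only to ensure that the rates are integrable and piecewise continuous. By piecewise continuity, A3 also excludes agreement almost everywhere (a.e.) on an interval. Until Section 3.3 we fix a realization that satisfies A1–A3.

### 3.1 Preliminary Results

#### 3.1.1. Sample Path Decomposition

Set $\mu_0=\gamma_0=\rho$ and

$$z_0=0,\qquad z_1=x,\qquad z_2=x+y,\qquad\text{so that}\qquad \dot z_i=\gamma_i-\rho. \tag{4}$$

Regard $0,1,2$ as the nodes of a graph. Each buffer constraint has the form $z_i\le z_j+\text{toll}$. We represent it by an arc $j\to i$ with *slack* $\sigma_{ji}=z_j+\text{toll}-z_i\ge0$.

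| Arc | Toll | Slack | Entry | Exit |
|---|---|---|---|---|
| $0\to1$ | $\theta_F$ | $\theta_F-x$ | $\phi^x$ | $\omega^x$ |
| $2\to1$ | $0$ | $y$ | $\epsilon^y$ | $\beta^y$ |
| $1\to2$ | $\theta_W$ | $\theta_W-y$ | $\phi^y$ | $\omega^y$ |

An arc is *tight* when its slack is zero, and a node is *held* when some arc into it is tight. By (2), $\gamma_i=\mu_i$ when $i$ is not held. A time in $(0,T)$ is *regular* if no entry event occurs at it.

**Lemma 1.**

(a) All but countably many times are regular.

(b) If $t$ is regular and $s$ is the last time in $(0,t]$ at which $i$ is held, then $s$ is regular.

(c) If $i$ is held at a regular time $s$, then exactly one arc into $i$ is tight at $s$, and $\int_r^s(\mu_i-\gamma_i)>0$ for all $r\in[0,s)$.

*Proof.* (a) By A2, an arc cannot have an entry and an exit at the same time. Each entry is therefore the left endpoint of a maximal interval of positive length on which the arc is tight. There are countably many such intervals.

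(b) Assume $s<t$. Every arc into $i$ that is tight at $s$ has an exit at $s$, and there is at least one such arc. By A2, an entry at $s$ must form with this exit one of the pairs $(\epsilon^y,\omega^x)$, $(\phi^x,\beta^y)$. In both pairs the two arcs point to the same node. The arc with the entry thus points to $i$, so it also has an exit at $s$, contrary to A2.

(c) By regularity and continuity, there is an interval $[s-\varepsilon,s]$ on which each arc is either always tight or never tight. On it, a tight arc $j\to l$ gives $\gamma_l=\gamma_j$ a.e., by (4). The arcs $1\to2$ and $2\to1$ are never tight together, so following tight arcs backwards from $i$ leads to a node $j\ne i$ that is not held. Hence $\mu_i\ge\gamma_i=\mu_j$ a.e. on the interval, and A3 makes the integral positive. If both arcs into node 1 were tight, nodes 0 and 2 would not be held. This would give $\mu_0=\gamma_1=\mu_2$ a.e. on the interval, contrary to A3. ∎

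#### 3.1.2. Cheapest Routes

A *route* $\pi$ to $(i,t)$ consists of a walk $i_0\to\dots\to i_n=i$ in the graph, with $n\ge0$, and times $0=t_0\le t_1\le\dots\le t_{n+1}=t$. The route arrives at node $i_m$ at time $t_m$ and stays until $t_{m+1}$. Its *label* $k(\pi)=(k_F,k_W)$ counts its crossings of $0\to1$ and of $1\to2$, so its total toll is $k(\pi)\cdot\theta$. Its *cost* is

$$C(\pi;\theta)=a(\pi)+k(\pi)\cdot\theta,\qquad a(\pi)=z_{i_0}(0)+\sum_{m=0}^n\int_{t_m}^{t_{m+1}}(\mu_{i_m}-\rho). \tag{5}$$

Neither the set of routes nor $a(\pi)$ depends on $\theta$.

Follow the value of $z$ along a route. During a stay at node $j$ it changes by $\int(\gamma_j-\rho)$, and across an arc it changes by the toll minus the slack. Summing these changes and subtracting from (5) gives

$$\boxed{\,C(\pi;\theta)-z_i(t)=\sum_{m=0}^n\int_{t_m}^{t_{m+1}}(\mu_{i_m}-\gamma_{i_m})+\sum_{m=1}^n\sigma_{i_{m-1}i_m}(t_m).\,} \tag{6}$$

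Every term on the right is nonnegative.

**Lemma 2.** For every $\theta$, whether or not A2 and A3 hold,

$$z_i(t;\theta)=\min\{C(\pi;\theta):\pi\text{ is a route to }(i,t)\}.$$

In particular, $z_i(t;\theta)$ is concave in $\theta$.

*Proof.* We build, backwards from $(i,t)$, a route for which the right side of (6) vanishes. If $i$ is never held in $(0,t]$, stay at $i$ on $[0,t]$ and stop. Otherwise let $s$ be the last time in $(0,t]$ at which $i$ is held. Stay at $i$ on $[s,t]$, arrive there by an arc $j\to i$ that is tight at $s$ (taking $0\to1$ if there is a choice), and continue from $(j,s)$.

The construction stops if it reaches node 0. If it never stopped, $y$ would therefore alternate between $0$ and $\theta_W$ along a monotone sequence of times. This contradicts the continuity of $y$ at their limit. ∎

Let $g_i(t)$ be the label of the route just built. Then $g_i(t)=(0,0)$ if $i$ is never held in $(0,t]$. Otherwise, with $s$ the last time in $(0,t]$ at which $i$ is held,

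$$g_1(t)=\begin{cases}(1,0)&\text{if }x(s)=\theta_F,\\ g_2(s)&\text{otherwise,}\end{cases}\qquad\qquad g_2(t)=g_1(s)+(0,1). \tag{7}$$

Thus $g_1$ and $g_2$ are integer counters that can be maintained on line. A full $F$ resets $g_1$ to $(1,0)$. An empty $W$, with $F$ not full, copies $g_2$ into $g_1$. A full $W$ sets $g_2$ to $g_1+(0,1)$.

**Lemma 3.** If $t$ is regular, every cheapest route to $(i,t)$ has label $g_i(t)$.

*Proof.* By Lemma 2, a route is cheapest exactly when all terms on the right of (6) vanish. In particular, such a route crosses only tight arcs. We use induction on its number $n$ of crossings.

If $i$ is never held in $(0,t]$, any crossing takes place at time 0. Only the toll-free arc can be tight then, so the label is $(0,0)=g_i(t)$.

Otherwise let $s$ be the last time in $(0,t]$ at which $i$ is held. It is regular by Lemma 1(b). We have $t_n\le s$, because no arc into $i$ is tight in $(s,t]$. We have $t_n\ge s$, because otherwise the last integral in (6) is positive by Lemma 1(c). Hence $n\ge1$, and the route arrives at $i$ at time $s$ by the unique tight arc $j\to i$. Its earlier part is a cheapest route to $(j,s)$, which has label $g_j(s)$ by induction. Adding the arc $j\to i$ gives $g_i(t)$. ∎

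### 3.2 Sample Function Derivatives

#### 3.2.1. Evaluation by Counters

**Theorem 1.** Under A1–A3, w.p. 1, $\nabla z_i(t)=g_i(t)$ at every regular $t$. The four sample derivatives of (3) exist and are given by

$$\nabla X_T=\int_0^T g_1(t)\,dt,\qquad \nabla Y_T=\int_0^T\big(g_2(t)-g_1(t)\big)\,dt. \tag{8}$$

*Proof.* Fix a regular $t$. For each label $k$ that occurs among routes to $(i,t)$, let $a_k$ be the least value of $a(\pi)$ over the routes with that label. It is attained, since finitely many walks have label $k$ and $a(\pi)$ is continuous on the compact set of crossing times. By Lemma 2,

$$z_i(t;\theta')=\min_k\,(a_k+k\cdot\theta').$$

Since $a_k\ge-\int_0^T\rho$ and $\theta_F,\theta_W>0$, only finitely many $k$ can attain this minimum for $\theta'$ near $\theta$. At $\theta'=\theta$, only $k=g_i(t)$ attains it, by Lemma 3. The same is then true near $\theta$, so $z_i(t;\cdot)$ is affine there with gradient $g_i(t)$.

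Now let $e$ be a coordinate vector and let $\delta>0$ be small. The difference quotient of a concave function is monotone in the step $h$, so it lies between its values at $h=\pm\delta$. Hence, for $0<|h|\le\delta$ and all $t$,

$$\left|\frac{z_i(t;\theta+he)-z_i(t;\theta)}{h}\right|\le B_i(t):=\frac1\delta\sum_{u\in\{-1,0,1\}}|z_i(t;\theta+u\delta e)|. \tag{9}$$

The function $B_i$ is continuous on $[0,T]$, and almost every $t$ is regular by Lemma 1(a). Since $x=z_1$ and $y=z_2-z_1$, dominated convergence gives (8). ∎

#### 3.2.2. Evaluation by Event Times

This subsection identifies (8) with the estimators of PC. It is not needed for the proof of unbiasedness.

Let $q$ be $x$ or $y$, and consider a period during which $q$ is off its boundaries. PC cut this period at event times $\tau_0<\tau_1<\cdots$ into pieces on which $\dot q=f_j$, a difference of two of the rates. Their formulas presuppose that this decomposition persists near $\theta$, that the $\tau_j$ are differentiable, and that the rates are continuous at those $\tau_j$ that move. In that case, for $\tau_j<t<\tau_{j+1}$, Leibniz's rule applied to $q(t)=q(\tau_0)+\sum_{l<j}\int_{\tau_l}^{\tau_{l+1}}f_l+\int_{\tau_j}^t f_j$ gives

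$$q'(t)=\big(q(\tau_0)\big)'-f_0(\tau_0)\,\tau_0'+\sum_{l=1}^{j}\big(f_{l-1}(\tau_l)-f_l(\tau_l)\big)\,\tau_l'. \tag{10}$$

Here a prime denotes differentiation in $\theta_F$ or $\theta_W$, and $q(\tau_0)$ is a boundary or initial value. These are equations (16), (18), (22) and (24) of PC.

By Theorem 1, the right side of (10) equals the corresponding component of $g_1$ or $g_2-g_1$, so the rates in it cancel. Inside a boundary period, (7) makes that component equal to the derivative of the boundary. Integrating piece by piece therefore turns (8) into the estimators of Theorems 1–4 of PC.²

Formula (8) also covers paths on which (10) is undefined. Take $\rho=1$, $\mu_1=1+3(t-1)^2$, $\mu_2=5$, $y(0)=1$, $T=2$ and $\theta=(1,20)$. Then A1–A3 hold, but $F$ fills at time $1+(\theta_F-1)^{1/3}$, which is not differentiable at $\theta_F=1$.

² Three misprints in PC must be corrected here. In their Theorems 1–4, each value of $q'$ should be weighted by the length of its own piece, as their integrals (13), (17), (19) and (23) require. The sums in their (22) and (24) need a minus sign, as their (21) requires. Their Theorem 4 omits the boundary-period term of their (23).

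### 3.3 Unbiasedness

For the derivatives of $\mathbb E[X_T]$ to have a meaning, this expectation must be finite near $\theta$. No other moment condition is needed. Since $-\int_0^T\rho\le x\le\theta_F$, finite expected total demand is sufficient.

**Theorem 2.** Assume A1–A3, and let $\mathbb E[X_T]$ be finite near $\theta$. Then the estimators (8) are integrable and unbiased:

$$\nabla\,\mathbb E[X_T]=\mathbb E[\nabla X_T],\qquad \nabla\,\mathbb E[Y_T]=\mathbb E[\nabla Y_T].$$

*Proof.* From $x\le\theta_F$ we get $|x|\le2\theta_F-x$. Hence, at every parameter value,

$$\int_0^T|z_i(t)|\,dt\le(2\theta_F+\theta_W)T-X_T.$$

For small $\delta$, the random variable $\int_0^T(B_1+B_2)\,dt$ therefore has finite mean. By (9), it dominates the difference quotients of $X_T$ and $Y_T$. These converge w.p. 1 by Theorem 1, and dominated convergence gives the result. ∎

The argument also applies to the cost that motivates the problem, which has constant weights $c_F,c_W,c_D\ge0$:

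$$L_T=\frac1T\int_0^T\big(c_F[x]^++c_Wy+c_D[-x]^+\big)\,dt.$$

**Corollary 1.** Under the hypotheses of Theorem 2, $\nabla\,\mathbb E[L_T]=\mathbb E[\nabla L_T]$, where w.p. 1

$$\nabla L_T=\frac1T\int_0^T\Big(\big(c_F\mathbf 1[x>0]-c_D\mathbf 1[x<0]\big)\,g_1+c_W(g_2-g_1)\Big)\,dt.$$

*Proof.* An absolutely continuous function has zero derivative a.e. on each of its level sets. Hence, a.e. on $\{t:x(t)=0\}$, we have $\rho=\gamma_1$, where $\gamma_1=\mu_1$ if $y>0$ and $\gamma_1=\gamma_2=\mu_2$ if $y=0$. By A1 and A3, $\rho$ equals $\mu_1$ or $\mu_2$ only on a null set. Thus $x(t)\ne0$ a.e., and the chain rule applies to the integrand of $L_T$ at almost every $t$. That integrand is Lipschitz in $(z_1,z_2)$, so its difference quotients are bounded by a constant times $B_1+B_2$. Both applications of dominated convergence then go through as before. ∎
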